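# On the Noise Sensitivity of Shallow Networks with Positive Weights

Claude

*Autonomous unpublished manuscript*

*Abstract*—A single threshold neuron is stable under random noise on its inputs, and so is a shallow circuit of AND and OR gates. Benjamini, Kalai and Schramm conjectured that shallow threshold networks with positive weights behave alike: at constant depth and size $M$, they should tolerate a noise rate of $1/\mathrm{polylog}(M)$. This would make them learnable in quasi-polynomial time under the uniform distribution.

In this paper, we disprove the conjecture for every polylogarithmic rate. We construct positive-weight networks of constant depth and polynomial size, on $N$ inputs, whose output is decorrelated by noise of rate $N^{-1/2+o(1)}$. No monotone function, whatever its complexity, achieves a better exponent. At depth three, we obtain decorrelation at rate $\exp(-(\log M)^{\Omega(1)})$. As a consequence, learning constant-depth positive-weight networks on $d$ uniform bits takes $\exp(d^{1/2-o(1)})$ statistical queries, essentially as many as learning arbitrary monotone functions.

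## I. INTRODUCTION

Restricting the weights of a neural network to be positive is the standard way to make its predictions monotone [1], [2]. It also prevents neurons from cancelling one another. One may hope that a network without cancellations, and with few layers, cannot amplify a small random perturbation of its input by much.

This matters for learning as well as for reliability. A function that tolerates noise of rate $\varepsilon$ is close to a polynomial of degree $O(1/\varepsilon)$, and can be learned by polynomial regression [3], [4]. Stability is known for one threshold neuron [5], [6], for intersections of halfspaces [7], and for constant-depth AND/OR circuits [3], [8]. With signed weights it fails at depth two, where parity can be computed.

Benjamini, Kalai and Schramm [5] conjectured that positive weights restore it. In Kalai's formulation [9], a monotone threshold circuit of size $M$ and depth $D$ is stable at noise rate $(\log M)^{-100D}$, and any function of $D$ in the exponent would serve most applications. These circuits do have known limitations [10], [11], [12]. Moreover, the classical noise-sensitive monotone functions are either deep, like recursive majorities [13], or very large, like Talagrand's random DNF [14], [13].

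We show that the conjecture fails by essentially the largest possible margin.

1. At depth three and size $M$, noise of rate $\exp(-\Omega((\log M)^{1/12}))$ can decorrelate the output (Theorem 2).
2. At an absolute constant depth and polynomial size, noise of rate $N^{-1/2+o(1)}$ can do so (Theorem 3). The exponent $1/2$ is optimal among all monotone functions.
3. Such networks on $d$ inputs require $\exp(d^{1/2-o(1)})$ statistical queries to learn, even to error $0.49$ (Theorem 4).

The last bound matches, up to the $o(1)$, the algorithm of Bshouty and Tamon for all monotone functions [15]. The closest earlier lower bounds concern shallow monotone AND/OR formulas [16], which are learnable in quasi-polynomial time, or rest on cryptographic assumptions [17].

Our construction arranges the inputs in a tree. Each node holds a rounded sum of its inputs, which is cheap to compute and stable, plus a rare one-unit *bonus*. A node earns its bonus when the values of its children dominate a point of a random code, using the bonus of at most one child. We tune the code so that such a point is usually unique and usually needs that bonus. The bonus of the root then depends on a single leaf, which a tiny noise can disturb. Since only one path is involved, the tree can be flattened to constant depth. The use of sparse random monotone terms comes from Talagrand [14]. Kane [18] used them as a monotone addressing scheme, and Chen, Waingarten and Xie [19] nested them. The rounded sums and the single bonus are what allow us to nest many levels without paying in depth.

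Section II fixes the model. Section III builds the noise amplifier. Section IV derives the three results. Section V discusses their scope, and Section VI concludes.

## II. MODEL OF COMPUTATION

### A. Main Components

**Neurons:** A neuron outputs $1$ if at least $t$ of its incoming wires carry $1$, and $0$ otherwise. The integer $t$ is its threshold. Parallel wires are allowed, so a neuron may have nonnegative integer weights. AND, OR and constants are special cases.

**Network:** A *positive network* is an acyclic circuit of neurons with Boolean inputs and one output. Its *depth* is the largest number of neurons on a path, and its *size* is its number of wires. Weights are thus charged in unary, which only strengthens our constructions.

### B. Evaluating Sensitivity

**Definition 1.** *(Noise sensitivity) Let $x$ be uniform in $\{0,1\}^N$, and obtain $x'$ by flipping each bit independently with probability $\varepsilon$. We set $NS_\varepsilon(f)=\Pr[f(x)\ne f(x')]$.*

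We refute the following weak form of the conjecture.

**Conjecture.** *([5], [9]) For every $D$ and $\delta>0$ there is $K$ such that, for all large $M$, every positive network of depth $D$ and size at most $M$ has $NS_\varepsilon\le\delta$ whenever $\varepsilon\le(\log M)^{-K}$.*

To compose networks, we need to allow biased bits.

**Definition 2.** *(Pairs) An $\varepsilon$-pair is a pair of random bits $(X,X')$ with $\Pr[X=1,X'=0]=\Pr[X=0,X'=1]=\varepsilon/2>0$.*

Suppose the coordinates of $(x,x')$ are independent copies of an $\varepsilon$-pair. For a Boolean function $f$, write
$$\alpha=\Pr[f(x)=1,\ f(x')=0],\qquad \beta=\Pr[f(x)=1].$$
If $\alpha>0$, then $(f(x),f(x'))$ is a $2\alpha$-pair. Copies of $f$ on disjoint inputs produce independent such pairs, which can feed another network.

## III. A NOISE AMPLIFIER

Fix an $\varepsilon$-pair and integers $m\ge2$ and $g\ge10$. Put
$$q=1/m,\qquad n=m^g,\qquad b=m^{g-2}=nq^2,\qquad N_0=\lceil1/\varepsilon\rceil .$$
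Let $k$ be the least integer with $m^{(g-5)k}\ge m^4N_0$, and let $N=N_0n^k$. The minimality of $k$ gives
$$N\le n^2N_0^{\,2+5/(g-5)},\qquad k\le2+\frac{\ln(1/\varepsilon)}{5\ln m}.\tag{1}$$

**Theorem 1.** *There are absolute constants $C$ and $m_0\ge 2C$ such that the following holds for $m\ge m_0$. With $\kappa=(1-Cq)^k$, there is a monotone $f:\{0,1\}^N\to\{0,1\}$ satisfying*
$$\alpha\ge q\kappa/16\qquad\text{and}\qquad\alpha\ge\kappa\beta/32.\tag{2}$$
*Moreover:*

*(a) $f$ is an OR of $N^{O(nk)}$ ANDs, each of at most $nk+1$ neurons that read the inputs directly with unit weights;*

*(b) $f$ is computed by a positive network of depth $6$ and size $n^{2n}N^{O(1)}$.*

The proof occupies this section. All implicit constants are absolute, and $m_0$ is taken large enough.

### A. Construction

Take a complete $n$-ary tree of height $k$, and give each leaf its own block of $N_0$ inputs. For a node $v$ of height $h$, let $S_v$ be the number of ones below $v$. Draw independent uniform shifts $\theta_v\in[0,1)$ and define
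$$z_v=S_v/b^h,\qquad L_v=\lfloor z_v+\theta_v\rfloor,\qquad \phi_v=z_v+\theta_v-L_v .$$
We now define a monotone function $F_v\in\{L_v,L_v+1\}$. The *bonus* of $v$ is $Y_v=F_v-L_v$.

**Leaves:** Here $L_v=S_v$. Include each integer in a set $\mathcal C_v$ independently with probability $q$, and put $F_v=S_v+\mathbf 1[S_v\in\mathcal C_v]$. This is a nondecreasing function of $S_v$.

**Internal nodes:** Index the children of $v$ by $1,\dots,n$, and put
$$B=nb,\qquad P=3B,\qquad B_v=\Big\lfloor B+b\theta_v-\sum_i\theta_i\Big\rfloor .$$
Include each element of $(\mathbb Z/P\mathbb Z)^n$ in a code $\mathcal C_v$ independently with probability $\pi_h$, to be chosen below. A vector $p\in\mathbb Z^n$ is a *codeword* if its residue modulo $P$ lies in $\mathcal C_v$. It is *reached* if, for some $a$,
$$p_a\le F_a\qquad\text{and}\qquad p_i\le L_i\ \text{ for all } i\ne a .$$
Let $G_v$ be the maximum of $\lfloor(\sum_ip_i+B_v)/b\rfloor$ over reached codewords, or $-\infty$ if there is none. Set
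$$F_v=\max\{L_v,\ \min\{L_v+1,\ G_v\}\}.\tag{3}$$
Increasing the input enlarges the set of reached vectors, so $F_v$ is monotone by induction.

**Output:** At the root, let $t^*=\lfloor\mathbb E_x z_{\rm root}+\theta_{\rm root}\rfloor+1$ and $f=\mathbf 1[F_{\rm root}\ge t^*]$.

### B. Propagation of a Perturbation

In this subsection, probabilities range over $(x,x')$, the shifts and the codes. A prime denotes evaluation on $x'$. Call a node $v$ *fragile* if $Y_v=1$ and $F'_v\le L_v$.

**Lemma 1.** *The densities $\pi_h$ can be chosen so that every node $v$ of height $h$ satisfies*
$$\Pr[Y_v=1]=q\qquad\text{and}\qquad d_h:=\Pr[v\text{ is fragile}]\ge\frac q7(1-Cq)^h .$$

*Proof:* We use induction on the height.

**Initiation.** At a leaf, $\Pr[Y_v=1\mid x,x']=q$. The two inputs differ somewhere in the block with probability at least $1-1/e$. Given the nonempty set where they differ, $S'_v-S_v$ is a sum of independent uniform signs, so it is negative with probability at least $1/4$. If $S'_v<S_v$, then $F'_v\le L_v$. Hence $d_0\ge q(1-1/e)/4\ge q/7$.

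**Induction step.** Let $v$ have height $h\ge1$, and write $\pi=\pi_h$. The data of its $n$ subtrees, meaning their inputs, shifts and codes, are independent and identically distributed. Each $\phi_i$ is uniform and is determined by subtree $i$. The phase $\phi_v$ is uniform and independent of all the subtrees. The same holds for the primed phases.

*1) Counting candidates.* Call $p$ a *candidate* if it is reached and $\sum_ip_i+B_v\ge b(L_v+1)$. Then $Y_v=1$ exactly when some candidate is a codeword. In terms of the gaps $\gamma_i=L_i-p_i$, the second condition reads $\sum_i\gamma_i\le s$, where
$$s=\sum_iL_i+B_v-b(L_v+1)=\Big\lfloor B-b+b\phi_v-\sum_i\phi_i\Big\rfloor .\tag{4}$$
The last equality uses $\sum_iz_i=bz_v$. In particular, $B/2\le s\le B-1$.

Let $\mu(s)=\binom{s+n}{n-1}$. There are two kinds of candidates.

- Those with all gaps nonnegative. They number $\binom{s+n}{n}=\mu(s)(s+1)/n\le b\,\mu(s)$.
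- For each $a$ with $Y_a=1$, those of *type $a$*, which have $\gamma_a=-1$ and all other gaps nonnegative. They number $\mu(s)$.

All gaps lie in $[-1,B]$, so distinct candidates have distinct residues modulo $P$.

Put $s_0=\lfloor B-n/2\rfloor$, $W=\mu(s)/\mu(s_0)$ and $\lambda=\pi\,\mu(s_0)\,nq$. Let $Z$ be $\pi$ times the number of candidates. Since $b=nq^2$,
$$Z\le\lambda W\Big(q+\frac1{nq}\sum_iY_i\Big).\tag{5}$$

*2) Separating one child from the others.* For $j\ge B/2$,
$$1\le\frac{\mu(j+1)}{\mu(j)}=1+\frac{n-1}{j+2}\le1+\frac2b .\tag{6}$$
Define $W_a$ as $W$ with $\phi_a$ replaced by $0$ in the last expression of (4). Then $W_a$ is independent of subtree $a$, and
$$W\le W_a\le(1+2/b)W .$$
Its mean $\omega=\mathbb EW_a$ depends on neither $a$ nor $\pi$.

Let $\xi_a=\sum_{i\ne a}(\phi_i-\frac12)$, and define
$$V_a=e^{4+2|\xi_a|/b},\qquad R_a=q+\frac{1+\sum_{i\ne a}Y_i}{nq}.$$
Since $|s-s_0|\le2b+|\xi_a|$, inequalities (6) and (5) give
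$$1/V_a\le W\le V_a,\qquad Z\le\lambda V_aR_a .$$
Likewise $Z'\le\lambda V'_aR'_a$.

Hoeffding's lemma gives $\mathbb Ee^{u\xi_a}\le e^{u^2n/8}$ for all real $u$. As $b^2\ge n$, we get $\mathbb EV_a^4=O(1)$, and hence $\omega\ge1/\mathbb EV_a=\Omega(1)$. Also $\mathbb ER_a^2=O(1)$, because the $Y_i$ are independent with mean $q$ and $nq\ge1$. The primed variables obey the same bounds. By Hölder's inequality,
$$\mathbb E\big[V_a(V_aR_a+V'_aR'_a)\big]\le C_1\tag{7}$$
for an absolute constant $C_1$. The variable inside this expectation depends only on the subtrees other than $a$.

*3) Isolating a codeword.* A union bound, (5) and $W\le W_a$ give
$$\Pr[Y_v=1]\le\mathbb EZ\le\lambda\omega(1+q).\tag{8}$$

For a lower bound, let $E_a\subseteq\{Y_a=1\}$ be events of a common probability $\rho$, with $E_a$ determined by subtree $a$. Let $T$ be the event that, for some $a$ and some candidate $p$ of type $a$:

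- $E_a$ holds and $p$ is a codeword;
- no other residue of a candidate, for $x$ or for $x'$, belongs to $\mathcal C_v$.

Condition on everything except $\mathcal C_v$. Different $p$ give disjoint events, and each eligible $p$ contributes at least $\pi(1-Z-Z')$. Using Step 2,
$$\Pr[T]\ge\frac{\lambda}{nq}\sum_a\mathbb E\big[\mathbf 1_{E_a}W(1-Z-Z')\big]\ge\frac{\lambda\rho}{q}\Big(\frac{\omega}{1+2/b}-C_1\lambda\Big).\tag{9}$$

*4) Choosing the density.* Take $E_a=\{Y_a=1\}$, so that $\rho=q$. For large $m$, the value $\lambda=2q/\omega$ corresponds to a density $\pi\le1$, and (9) then gives $\Pr[Y_v=1]>q$. This probability is continuous in $\pi$ and vanishes at $0$. We can therefore choose $\pi$ with $\Pr[Y_v=1]=q$ and, by (8),
$$\frac q{1+q}\le\lambda\omega\le2q .$$
Now let $E_a$ be the event that child $a$ is fragile. Since $\omega=\Omega(1)$ and $1/b\le q$, inequality (9) becomes
$$\Pr[T]\ge(1-O(q))\,d_{h-1}.\tag{10}$$

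*5) Passing fragility upward.* Let $\mathcal G$ be the event that $L'_v=L_v$ and $|L'_i-L_i|\le B$ for all $i$. We claim that $v$ is fragile on $T\cap\mathcal G$.

Let $p$ and $a$ witness $T$. Then $Y_v=1$. Suppose that also $Y'_v=1$, so that some candidate $p'$ for $x'$ is a codeword. By the definition of $T$, we have $p'\equiv p\pmod P$. On $\mathcal G$, we have $|p'_i-p_i|\le2B+1<P$ for all $i$, so $p'=p$. This is impossible, because the fragility of $a$ gives
$$p'_a\le F'_a\le L_a=p_a-1 .$$
Thus $F'_v=L'_v=L_v$, which proves the claim.

It remains to bound $\Pr[\mathcal G^c]$. For a node $u$ of height $j$, averaging over $\theta_u$ gives
$$\mathbb E|L'_u-L_u|=\mathbb E|z'_u-z_u|\le\sqrt{2n^j}/b^j,$$
since $S'_u-S_u$ has mean zero and variance $\varepsilon N_0n^j\le2n^j$. By Markov's inequality and $\sqrt n/b\le q^3$,
$$\Pr[\mathcal G^c]\le\frac{\sqrt{2n^h}}{b^h}+\frac nB\cdot\frac{\sqrt{2n^{h-1}}}{b^{h-1}}\le3q^{3h}\le q\,d_{h-1}.$$
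The last step uses $d_{h-1}\ge q\,2^{1-h}/7$. Together with (10), this gives $d_h\ge(1-Cq)d_{h-1}$ for an absolute constant $C$. ∎

We can now prove (2). By the choice of $k$,
$$\Pr[L_{\rm root}\ne t^*-1]\le\mathbb E|z_{\rm root}-\mathbb Ez_{\rm root}|\le\sqrt N/b^k\le q^22^{-k}.$$
Outside this event, $f(x)=Y_{\rm root}$, and a fragile root gives $f(x)=1$ and $f(x')=0$. Since $\kappa\ge2^{-k}$, averaging over the shifts and codes yields $\mathbb E\alpha\ge q\kappa/8$ and $\mathbb E\beta\le2q$. Hence
$$\mathbb E[\alpha-\kappa\beta/32]\ge q\kappa/16 .$$
Fix shifts and codes for which $\alpha-\kappa\beta/32\ge q\kappa/16$. They satisfy both inequalities in (2).

### C. Flattening the Tree

The first layer of both networks consists of the neurons $[S_u\ge j]$, for all nodes $u$ and $0\le j\le N+1$. There are $N^{O(1)}$ of them. By (3), for every internal node $v$ and integer $t$,
$$F_v\ge t\iff L_v\ge t\ \text{ or }\ (L_v\ge t-1\text{ and }G_v\ge t).\tag{11}$$

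*Proof of (a):* A condition $L_u\ge t$ is a first-layer neuron, and so is $F_u\ge t$ when $u$ is a leaf. The condition $G_v\ge t$ is an OR, over suitable $p$ and $a$, of the conjunction of $F_a\ge p_a$ with $n-1$ conditions $L_i\ge p_i$. By induction, $F_v\ge t$ at height $h$ is an OR of ANDs of at most $nh+1$ first-layer neurons. There are only $N^{O(nk)}$ distinct such ANDs. ∎

*Proof of (b):* We enumerate only residues along one path, and let weighted neurons do the remaining arithmetic.

Write $\lfloor y\rfloor_c$ for the largest integer that is at most $y$ and congruent to $c$ modulo $P$. At an internal node $v$, the *class* $(a,r,\sigma)$ is the set of $c\in\mathcal C_v$ with $c_a\equiv r$ and $\sum_{i\ne a}c_i\equiv\sigma$. For each nonempty class, define
$$H=\max_{c\text{ in the class}}\ \sum_{i\ne a}\lfloor L_i\rfloor_{c_i}.$$
Then $H\equiv\sigma\pmod P$ on every input.

We have $G_v\ge t$ exactly when some nonempty class satisfies $\lfloor F_a\rfloor_r+H+B_v\ge bt$. For a given class, this is equivalent to
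$$F_a\ge bt-B_v-H+e,\tag{12}$$
where $e\in\{0,\dots,P-1\}$ makes the right side congruent to $r$. The number $e$ depends only on the node, the class and $t\bmod P$.

A *route* is a path $v_k,\dots,v_h$ descending from the root, together with a nonempty class at each $v_j$ with $j>h$, whose index $a$ points to $v_{j-1}$. Let $H_j$ be the function attached to the class at $v_j$. Put $t_k=t^*$, and let $t_{j-1}$ be the right side of (12) at $v_j$ with $t=t_j$.

The route fixes the residue of every $t_j$, and hence every number $e$. Therefore
$$t_j=\text{constant}-\sum_{i>j}b^{\,i-j-1}H_i .\tag{13}$$
Unrolling (11), we find that $f=1$ exactly when some route satisfies
$$L_{v_j}\ge t_j-1\quad(h<j\le k)\qquad\text{and}\qquad L_{v_h}\ge t_h,\tag{14}$$
with $F_{v_0}$ in place of $L_{v_0}$ when $h=0$. By (13), each condition in (14) compares a sum with nonnegative integer weights to a constant.

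The six layers are as follows.

1. The neurons $[S_u\ge j]$. Every nondecreasing integer function of $S_u$ is a constant plus a nonnegative integer combination of them. This covers $L_u$, $\lfloor L_u\rfloor_c$ and, at leaves, $F_u$.
2. The neurons $[\sum_{i\ne a}\lfloor L_i\rfloor_{c_i}\ge j]$, for every internal node $v$, index $a$, element $c\in\mathcal C_v$ and $-nP<j\le nN$.
3. Their ORs over each class. These give the bits $[H\ge j]$, whose sum is $H+nP$.
4. The conditions (14).
5. One AND for each route.
6. The OR over all routes.

Since $P\le n^2$, each code has at most $n^{2n}$ elements. There are at most $(k+1)(nP^2)^k\le(k+1)N^5$ routes. All ranges and weights are $N^{O(1)}$. The size is therefore $n^{2n}N^{O(1)}$, and Theorem 1 is proved. ∎

## IV. MAIN RESULTS

Throughout this section, $\varepsilon\to0$ and $\Lambda=\ln(1/\varepsilon)$. The amplifier may have a biased output, which we balance with the usual OR of ANDs.

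**Lemma 2.** *Fix $c>0$. Suppose that $f$ has $\alpha\ge c\beta$ and $\alpha\ge\Lambda^{-O(1)}$. Let $w=\lceil\ln\Lambda\rceil$ and $r=\lceil\beta^{-w}\ln2\rceil$. Let $\tilde f$ be the OR of $r$ ANDs, each of $w$ copies of $f$, all on disjoint inputs. Then $rw\le e^{O(\ln^2\Lambda)}$, and both $\Pr[\tilde f(x)=1]$ and $\Pr[\tilde f(x)\ne\tilde f(x')]$ tend to $1/2$.*

*Proof:* The bound on $rw$ follows from $\beta\ge\alpha$. By symmetry $\alpha\le1-\beta$, so $\beta\le1/(1+c)$ and $\beta^w\to0$. One AND is true on both inputs with probability $(\beta-\alpha)^w=o(\beta^w)$. Hence
$$\Pr[\tilde f(x)=0]=(1-\beta^w)^r\to\tfrac12,$$
$$\Pr[\tilde f(x)=\tilde f(x')=0]=\big(1-(2-o(1))\beta^w\big)^r\to\tfrac14 .$$
The probability of disagreement is twice the difference of these two quantities. ∎

### A. Depth Three

**Theorem 2.** *For every small $\varepsilon$, there is a positive network of depth three and size $\exp(O(\ln^{12}(1/\varepsilon)))$ with $NS_\varepsilon=1/2-o(1)$. In particular, the conjecture is false.*

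*Proof:* Apply Theorem 1 to the uniform $\varepsilon$-pair, with $g=10$ and $m=\lceil\Lambda\rceil$. By (1), $k=O(\Lambda/\ln\Lambda)$ and $\ln N=O(\Lambda)$. Thus $\kappa=\Omega(1)$, and Lemma 2 applies.

Use representation (a), expand each AND of $w$ copies into an OR of ANDs, and merge the ORs. The result has depth three. The logarithm of its size is $O(nkw\ln N+\ln^2\Lambda)=O(\Lambda^{12})$. With $M=\exp(O(\Lambda^{12}))$, the rate $\varepsilon=e^{-\Lambda}$ is eventually below $(\log M)^{-K}$ for every fixed $K$. ∎

### B. Polynomial Size and the Optimal Rate

Polynomial size forces a smaller $m$, so one amplifier no longer suffices. A constant number of them does.

**Theorem 3.** *For every small $\varepsilon$, there is a positive network of depth at most $74$ and size $\varepsilon^{-O(1)}$, on at most $\varepsilon^{-2-o(1)}$ inputs, whose output has mean $1/2+o(1)$ and noise sensitivity $NS_\varepsilon=1/2-o(1)$.*

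Equivalently, on $N$ inputs, polynomial size and depth $74$ suffice for decorrelation at rate $N^{-1/2+o(1)}$.

*Proof:* Suppose an amplifier receives an $e^{-\Lambda_{\rm in}}$-pair and returns an $e^{-\Lambda_{\rm out}}$-pair. By (1) and (2), for large $m$,
$$\Lambda_{\rm out}\le\ln(8m)+\frac{2Ck}{m}\le\frac{\Lambda_{\rm in}}m+2\ln m .\tag{15}$$
We compose twelve amplifiers. Each is built for the pair produced by the preceding stage, and reads independent copies of that stage. Let $\Lambda_j$ be the parameter after stage $j$.

Stage 1 receives the uniform $\varepsilon$-pair. It uses $g=\lfloor\sqrt{\ln\Lambda}\rfloor$ and $m=\lfloor\Lambda^{1/(2g)}\rfloor$. Both tend to infinity, and $n\le\sqrt\Lambda$. By (1) and representation (b), this stage has at most $\varepsilon^{-2-o(1)}$ inputs and size $\varepsilon^{-O(1)}$. By (15), $\Lambda_1=o(\Lambda)$.

Stages 2 to 12 use $g=10$ and $m=\lceil\Lambda^{1/11}\rceil$. By (15),
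$$\Lambda_j\le\Lambda_1/m^{j-1}+4\ln m=o(\Lambda).$$
Here $n=O(\Lambda^{10/11})$, so $n^{2n}=\varepsilon^{-o(1)}$. Each of these amplifiers therefore has size and number of inputs at most $\varepsilon^{-o(1)}$.

Finally, $\Lambda_{11}\le2m$, so stage 12 has $k\le m$ and $\kappa=\Omega(1)$. Lemma 2 applies to its output and costs another factor $\varepsilon^{-o(1)}$. The total depth is $12\cdot6+2$. ∎

### C. Hardness of Learning

In this subsection, labels are written as $\pm1$. A *statistical query* [20] is a function $\psi$ of an input and a label, with values in $[-1,1]$. The learner receives $\mathbb E\,\psi(y,f(y))$, for uniform $y$, up to an additive tolerance $\tau$.

We hide a parity on the middle slice and amplify it with a noise-sensitive function, following [16], [17]. Slice embeddings go back to Berkowitz [21]. The new ingredient is the outer function of Theorem 3.

**Theorem 4.** *There is a family of positive networks on $d$ inputs, of depth at most $77$ and polynomial size, and a number $Q=\exp(d^{1/2-o(1)})$, with the following property. Suppose a learner makes at most $Q$ statistical queries of tolerance at least $1/Q$. For a uniformly random target in the family, there are valid answers on which its hypothesis has error at least $1/2-o(1)$, with probability $1-o(1)$.*

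*Proof:* Let $\ell$ be a large multiple of $8$. Choose $\lfloor e^{\ell/20}\rfloor$ subsets of $[\ell]$ such that every set, and every pairwise symmetric difference, has size in $[\ell/4,3\ell/4]$. Random sets work, since each requirement fails with probability at most $2e^{-\ell/8}$.

For a chosen set $A$ and $y\in\{0,1\}^\ell$, define
$$g_A(y)=[\,|y|>\ell/2\,]\ \vee\bigvee_{j\text{ odd}}\Big([\,|y_A|\ge j\,]\wedge[\,|y_{A^c}|\ge\ell/2-j\,]\Big).$$
This is a positive network of depth three. It equals majority off the middle slice, and the parity of $y_A$ on it.

Let $\tilde g(y)$ equal majority off the slice and a fresh fair coin on it. Two evaluations of $\tilde g$ at the same uniform $y$ form the uniform $\varepsilon$-pair, where
$$\varepsilon=\binom{\ell}{\ell/2}2^{-\ell-1}=\Theta(\ell^{-1/2}).$$
Take $f$ from Theorem 3 for this $\varepsilon$, on $N\le\ell^{1+o(1)}$ inputs. Define
$$f_A=f\big(g_A(y^1),\dots,g_A(y^N)\big),\qquad \bar f=\mathbb E_{\rm coins}\,f\big(\tilde g(y^1),\dots,\tilde g(y^N)\big).$$
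Then $\|\bar f\|_2^2=1-2NS_\varepsilon(f)=o(1)$. The targets $f_A$ have at most $\ell^{2+o(1)}$ inputs. After padding with unused inputs, we may take $\ell=d^{1/2-o(1)}$.

On the slice, a parity of $t\in[\ell/4,3\ell/4]$ bits has bias zero if $t$ is odd. If $t$ is even, its absolute bias is
$$\binom{\ell/2}{t/2}\Big/\binom\ell t\le\binom{\ell/2}{t/2}^{-1}\le2^{-\ell/4}.$$
So for $A\ne A'$, each of $(g_A,g_{A'})$ and $(g_A,\tilde g)$ is within total variation $2\cdot2^{-\ell/4}$ of the uniform $\varepsilon$-pair. Summing over the $N$ blocks, both $\langle f_A,f_{A'}\rangle$ and $\langle f_A,\bar f\rangle$ are within $4N2^{-\ell/4}$ of $\|\bar f\|_2^2$. The functions $u_A=f_A-\bar f$ therefore satisfy
$$\|u_A\|_2\le2,\qquad|\langle u_A,u_{A'}\rangle|\le\eta:=12N2^{-\ell/4}.$$

We finish with the standard counting argument [22]. Put $Q=e^{\ell/100}$ and $\tau=1/Q$, so that $\eta\le\tau^2/2$. Suppose a function $\chi$ with $|\chi|\le1$ has $|\langle\chi,u_A\rangle|>\tau$ for $J$ targets. Summing these $u_A$ with suitable signs gives $J^2\tau^2\le4J+J^2\eta$, so $J\le8Q^2$.

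Write each query as $\psi_0(y)+\text{label}\cdot\psi_1(y)$. Fix the learner's coins, and consider the run in which every query is answered by $\mathbb E\psi_0+\langle\psi_1,\bar f\rangle$. Let $\chi$ be the resulting hypothesis. Apply the preceding bound to each $\psi_1$ and to $\chi$. It excludes at most $8Q^2(Q+1)=o(e^{\ell/20})$ targets. For every other target, all the answers are valid, and
$$\langle\chi,f_A\rangle\le\|\bar f\|_2+\tau=o(1).\qquad∎$$

## V. ANALYSIS

### A. Optimality

Every monotone function of $N$ bits has total influence at most $\sqrt N$, and hence $NS_\varepsilon\le\varepsilon\sqrt N$ [15], [13]. The exponent in Theorem 3 is therefore optimal.

Similarly, every monotone function of $d$ bits can be learned to any constant error from its Fourier coefficients of degree $O(\sqrt d)$ [15]. This takes $\exp(O(\sqrt d\log d))$ statistical queries, with inverse tolerance of the same order. The exponent in Theorem 4 is therefore optimal as well.

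For a $\pm1$-valued function, $1-2NS_\varepsilon(f)=\sum_S\hat f(S)^2(1-2\varepsilon)^{|S|}$. The networks of Theorem 3 thus have Fourier weight $o(1)$ on all degrees up to $N^{1/2-o(1)}$ combined.

### B. Smooth Activations

The discontinuity of the neurons is inessential. In a network of size $M$, replace each neuron by the logistic sigmoid of $K(\text{sum}-t+\frac12)$, with $K=4\ln(4M)$. If every incoming wire has error at most $1/(4M)$, the sum has error at most $1/4$. The output then has error at most $e^{-K/4}=1/(4M)$. By induction on depth, Theorems 2 to 4 also hold for sigmoid networks with positive weights and a rounded output.

## VI. CONCLUSION

Earlier work showed that shallow positive networks are limited in what they can compute [10], [11], [12], and the conjecture of [5] proposed noise stability as a general limitation of this kind. We have shown that it is not one. Up to $o(1)$ in the exponent, positive networks of constant depth and polynomial size are as sensitive to noise, and as hard to learn from statistical queries, as arbitrary monotone functions.

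Our networks are obtained by the probabilistic method, and we have not optimized the constants $74$ and $12$. We leave open whether sensitivity at rate $M^{-\Omega(1)}$ is already possible at depth three.
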